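# Hole Probabilities and Symmetry Breaking for Zeros of White Noise Spectrograms with Hermite Windows

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, on the logarithmic scale, the probability that the spectrogram of complex white noise with a Hermite window of fixed order $n\ge1$ has no zero in a disk of radius $R\to\infty$. For the Gaussian window this probability is known to be $\exp(-(e^2/4+o(1))R^4)$. For $n\ge1$ we prove that it is $\exp(-(c_*+o(1))R^4)$, where $c_*$ is the minimum of a nonconvex variational problem, does not depend on $n$, and satisfies $e^2/4<2.04<c_*<2.56$. No minimizer is radial, so conditioning on the hole breaks the rotational symmetry. The constant $e^2/4$ returns if $n$ zeros are tolerated in the disk, or if only the positively charged zeros are excluded. The absence of negatively charged zeros is far more likely: its probability lies between $\exp(-CR^2\log R)$ and $\exp(-cR^2)$. One ingredient is that the negative zeros are almost surely the local maxima of the multitaper spectrogram built on the first $n$ Hermite windows. We apply these results to the largest empty disks in a large observation domain.

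## 1. Introduction

A signal added to white noise pushes the zeros of the spectrogram away from its time-frequency support. Flandrin [10] turned this into a filtering method, which looks for abnormally large triangles in the Delaunay triangulation of the zeros. The circumscribed disk of such a triangle contains no zero, so false alarms are tied to the *hole probability*, the probability that pure noise leaves a disk of radius $R$ empty. With a Gaussian window the zeros are those of the Gaussian entire function [5], and this probability is well understood. Sodin and Tsirelson [17] showed that its logarithm is of order $-R^4$, and Nishry [14] found the constant $e^2/4$. Ghosh and Nishry [11] proved that, given the hole, the rescaled zeros converge to a deterministic radial measure that vanishes on an annulus around the hole. Nishry and Wennman [15] treated holes of other shapes.

With a Hermite window of order $n\ge1$ the transform is no longer holomorphic, and each zero carries a charge $\pm1$. Intensities and variances were studied in [12, 9], and correlations between different orders in [2]. Bellourak, Meignen, Polisano and Nahon [6] computed the pair correlations of the two charges, and proposed to separate signal from noise by triangulating the zeros according to their charge. These works describe typical configurations, whereas a large triangle is a rare event. The holomorphic theory of holes rests on an explicit joint density for the zeros of Gaussian polynomials and on a convex extremal problem. Neither is available for $n\ge1$.

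In this article we obtain the following asymptotics for a disk of radius $R\to\infty$ and every fixed $n\ge1$. Lengths are normalized so that the zeros for the Gaussian window have intensity $1/\pi$.

| The disk contains | $-\log\mathbb P$ | Theorem |
|---|---|---|
| no zero | $(c_*+o(1))R^4$, with $2.04<c_*<2.56$ | 5.1, 5.2 |
| at most $k$ zeros, for fixed $k\ge n$ | $(e^2/4+o(1))R^4$ | 6.1 |
| no positive zero | $(e^2/4+o(1))R^4$ | 6.1 |
| no negative zero | between $cR^2$ and $CR^2\log R$ | 6.2 |

The constant $c_*$ is the same for all $n\ge1$. Since $e^2/4\approx1.85$, removing the last $n$ zeros has a cost of the same order as removing all the others. The conditional picture also changes: the rescaled zeros have no deterministic limit, and concentrate on a family of non-radial measures (Theorem 5.3). The variational formula for the constant holds for every bounded convex hole.

The mechanism is topological. The cheapest hole for the Gaussian window makes the noise look like a single Gaussian atom, with a peak at the center. For $n=1$, the peaks of the Gaussian spectrogram are the negative zeros [1, 9, 6], and it is remarked in [6] that this relation does not extend to higher orders. We show that it does extend if one uses the multitaper spectrogram. Hence a hole can contain no peak, and we prove that it can contain no macroscopic saddle either. These are the only new obstructions, and they define a nonconvex constraint.

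Our large deviation bounds for the Gaussian entire function adapt the methods of [14, 18, 11], and are proved here in the form that we need. We also use the classical fact that a polyanalytic function agrees on each circle with a meromorphic one [4]. Holes among the critical points of stationary Gaussian fields are studied in [8], which asks for a leading constant and a conditional profile. Spectrograms are not fields of that type, but our case $n=1$ addresses the analogous questions for the maxima and saddles of the Gaussian spectrogram.

Section 2 fixes the notation, and Section 3 identifies the negative zeros with local maxima. Section 4 gives the large deviation bounds and transfers them to Hermite windows. Section 5 computes the hole probability and proves the symmetry breaking. Section 6 treats the two charges separately, and Section 7 the largest empty disks. The longer proofs are collected in the appendix.

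## 2. Background

### 2.1. Hermite spectrograms and charged zeros

We write $\partial,\bar\partial$ for the Wirtinger derivatives, so that $\Delta=4\partial\bar\partial$. The gradient of a real function $v$ is identified with the complex number $\nabla v=2\bar\partial v$. We put $Q(z)=|z|^2/2$ and $\mathbb D=B(0,1)$. Integrals are taken over $\mathbb C$ with respect to area unless otherwise indicated. The order $n\ge1$ is fixed, and constants may depend on it.

Let $\xi=\sum_k\xi_kh_k$ be complex white noise, where the $h_k$ are the Hermite functions and the $\xi_k$ are independent standard complex Gaussians. Put

$$f_0(z)=\sum_{k\ge0}\xi_k\frac{z^k}{\sqrt{k!}},\qquad f_k=\frac{(\partial-\bar z)^kf_0}{\sqrt{k!}},\qquad X_k=e^{-Q}f_k .$$

The spectrogram with window $h_k$ is $|V_{h_k}\xi(\bar z/\sqrt\pi)|^2=|X_k(z)|^2$, see [2, 6]. We use the notation $f_k,X_k$ also when $f_0$ is a deterministic entire function. One has

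$$(\partial-\bar z)f_k=\sqrt{k+1}\,f_{k+1},\qquad \bar\partial f_k=-\sqrt k\,f_{k-1}. \tag{1}$$

At a zero of $f_n$ the Jacobian is therefore

$$J=(n+1)|f_{n+1}|^2-n|f_{n-1}|^2. \tag{2}$$

The zero is *nondegenerate* if $J\ne0$, and its *charge* is the sign of $J$. Almost surely all zeros are nondegenerate [2, Proposition 4.8]. The winding number of $f_n$ along a zero-free circle is then the total charge inside.

For $w\in\mathbb C$, the shifted function

$$e^{-\bar wz-|w|^2/2}f_0(z+w)=\sum_{k\ge0}X_k(w)\frac{z^k}{\sqrt{k!}} \tag{3}$$

has the same law as $f_0$. This shift translates all the functions $|X_k|$, and the charged zeros, by $-w$. Their law is also rotation invariant. Cauchy's estimates applied to (3) give, for every entire $f_0$,

$$|X_k(w)|^2\le C_k\int_{B(w,1)}|X_0|^2. \tag{4}$$

Finally, let $p_k(x)=(\frac{d}{dx}+x)^k1$. This is a monic Hermite polynomial in a rotated variable, so its $k$ zeros are simple and lie on the imaginary axis.

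### 2.2. Subharmonic functions

We use three standard facts. The first two are in [13, Section 3.2].

**(S1)** A sequence of subharmonic functions on $\mathbb C$ that is locally uniformly bounded above either tends to $-\infty$ locally uniformly, or has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic function.

**(S2)** If subharmonic functions $u_j$ converge in $L^1_{\rm loc}$ to a subharmonic function $u$, then $\limsup_j\sup_K(u_j-\varphi)\le\sup_K(u-\varphi)$ for every compact $K$ and continuous $\varphi$.

**(S3)** Let $G_j$ be holomorphic and zero-free on an open set, let $\hbar_j\to0$, and suppose that $\hbar_j\log|G_j|\to u$ in $L^1_{\rm loc}$. Then $\hbar_j^kG_j^{(k)}/G_j\to(2\partial u)^k$ locally uniformly for each $k$.

For $k=1$, (S3) is the convergence of derivatives of harmonic functions. The general case follows by induction, since $q_k=\hbar^kG^{(k)}/G$ satisfies $q_{k+1}=q_1q_k+\hbar q_k'$.

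## 3. Negative zeros and maxima of the multitaper spectrogram

Consider the multitaper spectrogram $S_n=|X_0|^2+\dots+|X_{n-1}|^2$.

**Proposition 3.1.** *For every entire $f_0$, each local maximum of $S_n$ is a zero of $f_n$. For white noise, almost surely, the local maxima of $S_n$ are exactly the negative zeros of $f_n$.*

*Proof.* By (1), $\partial|X_k|^2=\sqrt{k+1}\,X_{k+1}\overline{X_k}-\sqrt k\,X_k\overline{X_{k-1}}$. The sum over $k<n$ telescopes, and a second use of (1) gives

$$\partial S_n=\sqrt n\,X_n\overline{X_{n-1}},\qquad \partial\bar\partial S_n=n\big(|X_n|^2-|X_{n-1}|^2\big).$$

At a local maximum we thus have $X_nX_{n-1}=0$ and $|X_n|\le|X_{n-1}|$, so $X_n=0$.

At a zero of $f_n$ we have $\partial^2S_n=\sqrt{n(n+1)}\,X_{n+1}\overline{X_{n-1}}$. The Hessian of $S_n$ then has trace $-4n|X_{n-1}|^2$ and determinant

$$4\big((\partial\bar\partial S_n)^2-|\partial^2S_n|^2\big)=-4n\,e^{-|z|^2}|X_{n-1}|^2J .$$

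The smooth field $(X_{n-1},X_n):\mathbb R^2\to\mathbb R^4$ has a bounded density at each point, so almost surely it never vanishes (Bulinskaya's lemma [3, Chapter 6]). Hence the negative zeros are local maxima of $S_n$, and the positive zeros are saddle points. ∎

## 4. Large deviations of the spectrogram and of its charge

### 4.1. Profiles and their cost

We rescale the log-spectrograms and the charges by setting

$$v_{k,R}(z)=-\frac1{R^2}\log|X_k(Rz)|,\qquad \kappa_R=\frac1{R^2}\sum_{f_n(\zeta)=0}\operatorname{sign}J(\zeta)\,\delta_{\zeta/R}.$$

Because of the sign, peaks of the spectrogram are minima of $v_{k,R}$.

**Definition 4.1.** A *profile* is a function $v=Q-u\ge0$ on $\mathbb C$, where $u\not\equiv-\infty$ is subharmonic. Its *charge* and its *cost* are

$$\mu_v=\frac{2-\Delta v}{2\pi},\qquad I(v)=\frac1{2\pi}\int\big(|\nabla v|^2+4v\big),$$

with $I(v)=\infty$ unless $v\in L^1$ and $\nabla v\in L^2$. We denote by $\mathcal V$ the set of profiles, with the $L^1_{\rm loc}$ topology, and by $\mathcal V_c$ the set of smooth, compactly supported profiles.

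A sequence of pairs $(f_0,R)$, with $f_0$ entire and $R\to\infty$, *has profile* $v\in\mathcal V$ if $v_{0,R}\to v$ in $L^1_{\rm loc}$. We omit the index of such sequences. An *event of degree $M$* is an event of the form

$$\{(\xi_0,\dots,\xi_M)\in E\}\cap\{|\xi_k|\le2^k\text{ for all }k>M\}.$$

The second condition is independent of the first and has probability at least $1/2$.

**Proposition 4.1.**

*(a) The sets $\{v\in\mathcal V:I(v)\le c\}$ are compact.*

*(b) Let $\mathcal E_R$ be measurable sets of entire functions. Suppose that $\mathcal C\subset\mathcal V$ contains every profile of a sequence with $f_0\in\mathcal E_R$. Then*

$$\limsup_{R\to\infty} R^{-4}\log\mathbb P(f_0\in\mathcal E_R)\le-\inf_{\mathcal C}I.$$

*(c) Let $\chi\in\mathcal V_c$ satisfy $\Delta\chi=2$ near a compact set $K$. There are $\alpha>0$ and events $E_R$ of degree $\lfloor\alpha R^2\rfloor$ such that $\liminf R^{-4}\log\mathbb P(E_R)\ge-I(\chi)$, and $\sup_K|v_{0,R}-\chi|\to0$ uniformly on $E_R$.*

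We prove this in Appendix 9.1.

### 4.2. From the Gaussian window to the Hermite window

For a pair $(f_0,R)$, put $\hbar=R^{-2}$ and

$$G(z)=f_0(Rz),\qquad u_R=\hbar\log|G|,\qquad P(z)=(\hbar\partial-\bar z)^nG(z)=\sqrt{n!}\,R^{-n}f_n(Rz).$$

With $\hat u_R(z)=\max_{|w-z|\le\hbar}u_R(w)$, Cauchy's estimates read

$$|\hbar^kG^{(k)}|\le k!\,e^{\hat u_R/\hbar}. \tag{5}$$

For $a\in\mathbb C$ and $t>0$, define the entire function

$$H_{a,t}(z)=\sum_{k=0}^n\binom nk\big(-t-\bar a(z-a)\big)^{n-k}(z-a)^k\,\hbar^kG^{(k)}(z).$$

It has two useful properties.

**(H1)** On the circle $|z-a|^2=t$ one has $H_{a,t}=(z-a)^nP$. If $P$ does not vanish on this circle, the number of zeros of $H_{a,t}$ inside is therefore $n$ plus the winding number of $P$.

**(H2)** For fixed $z$ and $a$, $H_{a,t}(z)$ is a polynomial of degree at most $n$ in $t$, and the coefficient of $t^n$ is $(-1)^nG(z)$.

**Proposition 4.2.** *Consider a sequence with profile $v=Q-u$.*

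*(a) For every compact $K$ and $T>0$, $\int_0^T\|\hbar\log|H_{a,t}|-u\|_{L^1(K)}\,dt\to0$ uniformly in $a\in K$.*

*(b) $v_{n,R}\to v$ in $L^1_{\rm loc}$.*

*(c) If the zeros of $f_n$ are nondegenerate, then $\kappa_R\to\mu_v$ in the sense of distributions.*

We prove this in Appendix 9.2. Thus all Hermite windows see the same macroscopic picture. The differences come from individual zeros.

## 5. Computation of the hole probability

In this section $D$ is a convex open set with $0\in D\subset\mathbb D$. By translation invariance and a change of $R$, this covers all bounded convex holes.

### 5.1. Admissible profiles

Suppose that $\Delta v=2$ near a critical point of $v$. Then $v$ is real analytic there, and its Hessian has a positive eigenvalue. By the Morse lemma with a parameter, there are real-analytic coordinates $(x_1,x_2)$, centered at the point, in which

$$v=g(x_1)+x_2^2. \tag{6}$$

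There are three possibilities.

1. If $g'\equiv0$, the nearby critical points form a smooth curve.
2. If $g'$ has an isolated zero without a change of sign, the critical point is isolated and $\nabla v$ has index $0$.
3. If $g'$ changes sign, the point is a strict local minimum (index $+1$) or a saddle (index $-1$), possibly degenerate.

In the third case we call the critical point *essential*.

**Definition 5.1.** A profile $v$ is *admissible* for $D$ if $\Delta v=2$ in $D$ and $v$ has no essential critical point in $D$. We denote the set of these profiles by $\mathcal A(D)$, and put

$$c_*(D)=\inf_{\mathcal A(D)}I,\qquad c_*=c_*(\mathbb D).$$

The constraint is not convex. Writing $z=x+iy$, the functions $x^2$ and $y^2$ satisfy it, but their average $Q$ does not.

**Lemma 5.1.** *If $\Delta v=2$ on a convex open set, every compact set of critical points of $v$ in that set has empty interior and connected complement. Moreover, $\mathcal A(D)$ is closed in $\mathcal V$.*

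*Proof.* The function $\nabla v$ is harmonic. If it vanished on the boundary of a nonempty, relatively compact open subset, it would vanish inside, contradicting $\Delta v=2$. This proves the first assertion.

Let $v_j\to v$ with $v_j\in\mathcal A(D)$. The convergence is smooth in $D$. Suppose that $v$ has an essential critical point in $D$. For large $j$, $\nabla v_j$ then has nonzero winding number along a small circle around it. The non-isolated critical points of $v_j$ inside the circle form a compact one-dimensional manifold, which is empty by the first assertion. So $v_j$ has finitely many critical points there, and one of them has nonzero index. This is a contradiction. ∎

### 5.2. The obstruction and the exact rate

**Proposition 5.1.** *Consider a sequence with profile $v$ for which the zeros of $f_n$ are nondegenerate.*

*(a) If $f_n$ has $o(R^2)$ positive zeros in $RD$, then $\Delta v=2$ in $D$.*

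*(b) If $f_n$ has no zero in $RD$, then $v\in\mathcal A(D)$.*

*Proof.* (a) By Proposition 4.2(c), $\mu_v(\varphi)\le0$ for every test function $\varphi\ge0$ supported in $D$. Since $\mu_v\ge0$, it vanishes on $D$.

(b) By (a), $u=Q-v$ is harmonic in $D$. We exclude the two kinds of essential critical points.

*Minima.* Let $a\in D$ be a strict local minimum of $v$, and let $\Gamma$ be a small circle around $a$ with $\min_\Gamma v>v(a)$. By (5), on bounded sets,

$$u_R-Q\le\tfrac\hbar2\log S_n(R\,\cdot)\le\hat u_R-Q+o(1).$$

By (S2), the right side is at most $-\min_\Gamma v+o(1)$ on $\Gamma$. By $L^1$ convergence, the supremum of the left side inside $\Gamma$ is at least $-v(a)-o(1)$. So $S_n(R\,\cdot)$ has a local maximum inside $\Gamma$ for large $R$. By Proposition 3.1 this gives a zero of $f_n$ in $RD$, a contradiction.

*Saddles.* Let $a\in D$ be a saddle. Choose $\rho$ so that $B(a,2\rho)\subset D$ contains no other critical point. By Proposition 4.2(a), after passing to a subsequence, there are distinct $t_0,\dots,t_n\in(\rho^2,4\rho^2)$ such that the functions $H_i=H_{a,t_i}$ satisfy $\hbar\log|H_i|\to u$ in $L^1(B(a,\rho))$.

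By (H1), each $H_i$ has at most $n$ zeros in $B(a,\rho)$. Fix $n(n+1)+1$ disjoint annuli centered at $a$ in this disk. Along a further subsequence, one of them contains no zero of any $H_i$. Let $\Gamma$ be its middle circle and put $\psi=2\partial u$. By (S3),

$$\hbar^kH_i^{(k)}=(\psi^k+o(1))H_i\quad\text{uniformly on }\Gamma .$$

By (H2) and Lagrange interpolation, $G=\sum_ic_iH_i$, with constants $c_i$ depending only on the $t_i$. Let $m(z)=\max_{k\le n}|\hbar^kG^{(k)}(z)|$. On $\Gamma$ we have $0<|H_i|\le Cm$, and hence

$$\hbar^kG^{(k)}=\psi^kG+o(m),\qquad k\le n.$$

It follows that $0<m\le C|G|$ on $\Gamma$ for large $R$, and that

$$P/G\to(\psi-\bar z)^n=\big(-\overline{\nabla v}\big)^n\quad\text{uniformly on }\Gamma.$$

The limit has winding number $n$, because $\nabla v$ has index $-1$. The holomorphic function $G$ has nonnegative winding number. So $P$ has a zero inside $\Gamma$, a contradiction. ∎

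Conversely, the critical points that are not essential can be removed at no cost.

**Proposition 5.2.** *Let $v\in\mathcal V$ satisfy $\Delta v=2$ in $D$ and $I(v)<c$. There is $\chi\in\mathcal V_c$ with $I(\chi)<c$ and $\Delta\chi=2$ near $\overline D$. In addition:*

*(a) if $v\in\mathcal A(D)$, one can require $\nabla\chi\ne0$ on $\overline D$;*

*(b) if $\nabla v=z$ in $D$, one can require $\nabla\chi=z-\varepsilon\bar z$ near $\overline D$, for some $\varepsilon\in(0,1)$.*

We prove this in Appendix 9.3.

**Theorem 5.1.** *For every $n\ge1$ and every convex open set $D$ with $0\in D\subset\mathbb D$,*

$$\lim_{R\to\infty}R^{-4}\log\mathbb P(f_n\text{ has no zero in }RD)=-c_*(D).$$

*Proof.* The upper bound follows from Propositions 4.1(b) and 5.1(b).

For the lower bound, let $c>c_*(D)$ and take $\chi$ from Proposition 5.2(a). Apply Proposition 4.1(c) with a small compact neighborhood $K$ of $\overline D$. On $E_R$, for large $R$, the function $G$ has no zero in $K$. By (S3), $P/G\to(-\overline{\nabla\chi})^n$ uniformly on $\overline D$. The limit does not vanish, so $E_R$ is contained in the hole event for large $R$. Its probability is at least $e^{-cR^4}$. ∎

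### 5.3. Comparison with the Gaussian window

The optimal profile for the Gaussian window, which corresponds to the measure found in [11], is

$$v_\circ(z)=\tfrac12|z|^2-e\log^+|z|\quad\text{for }|z|\le\sqrt e,\qquad v_\circ(z)=0\quad\text{for }|z|>\sqrt e .$$

Its charge is a mass $e$ spread uniformly on $\partial\mathbb D$, plus the density $1/\pi$ on $\{|z|>\sqrt e\}$. Direct integration gives $I(v_\circ)=(e-e^2/4)+(e^2/2-e)=e^2/4$. This profile has a strict minimum at $0$, so it is not admissible.

**Theorem 5.2.** *Every profile with $\Delta v=2$ in $\mathbb D$ has $I(v)\ge e^2/4$. For admissible profiles, $2.04<c_*<2.56$.*

*Proof.* By Proposition 5.2, it suffices to prove the lower bounds for $\chi\in\mathcal V_c$ with $\Delta\chi=2$ near $\overline{\mathbb D}$. Let $w=\chi-v_\circ$. In $\mathbb D$ this function is harmonic, say $w=\chi(0)+\operatorname{Re}\sum_{k\ge1}a_kz^k$. Its Dirichlet integral over $\mathbb D$ is $\pi\sum k|a_k|^2$. The integral over the exterior is at least as large, by inversion and Dirichlet's principle. Integration by parts gives

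$$I(\chi)-\frac{e^2}4=2\int w\,d\mu_{v_\circ}+\frac1{2\pi}\int|\nabla w|^2\ \ge\ 2e\,\chi(0)+\sum_{k\ge1}k|a_k|^2 . \tag{7}$$

This proves the first assertion.

Now suppose that $\nabla\chi\ne0$ on $\overline{\mathbb D}$. The minimum of $\chi$ on $\{|z|\le3/4\}$ is attained on the boundary, so after a rotation $\chi(3/4)\le\chi(0)$. Since $\chi\ge0$ and $2e>5$,

$$2e\,\chi(0)\ge5\big(\chi(0)-\chi(\tfrac15)\big)+2\big(\chi(\tfrac34)-\chi(0)\big)=\frac{37}{80}+\sum_{k\ge1}b_k\operatorname{Re}a_k,$$

where $b_k=2(3/4)^k-5(1/5)^k$. We have $k|a_k|^2+b_k\operatorname{Re}a_k\ge-b_k^2/(4k)$, and

$$\sum_{k\ge1}\frac{b_k^2}k=4\log\frac{16}7-20\log\frac{20}{17}+25\log\frac{25}{24}<1.077 .$$

So (7) gives $c_*\ge e^2/4+37/80-1.077/4>2.04$.

For the upper bound, take $v=g(r)\sin^2\theta$ in polar coordinates, with $g=r^2$ on $[0,1]$, $g=(2-r)^2$ on $[1,2]$, and $g=0$ beyond. In $\mathbb D$ this is $y^2$, the profile of a pure tone, which has no essential critical point. The derivative $g'$ jumps downward at $r=1$. For $1<r<2$,

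$$\Delta v=(g''+g'/r)\sin^2\theta+2gr^{-2}\cos2\theta\le2\sin^2\theta+2\cos^2\theta=2.$$

Thus $v\in\mathcal A(\mathbb D)$, and

$$I(v)=\int_0^2\Big(\tfrac38g'^2+\frac{g^2}{2r^2}+2g\Big)r\,dr\le1+\frac{35}{24}+\frac1{10}<2.56 .\qquad∎$$

### 5.4. Symmetry breaking on the hole event

Let $\mathcal M=\{v\in\mathcal A(\mathbb D):I(v)=c_*\}$. By Proposition 4.1(a) and Lemma 5.1, this set is nonempty and compact.

**Theorem 5.3.** *Let $n\ge1$, and condition on the event that $f_n$ has no zero in $R\mathbb D$.*

*(a) Fix $\varepsilon,T>0$ and finitely many $\varphi_i\in C_c^\infty(\mathbb C)$. There is $c>0$ such that, for large $R$, with conditional probability at least $1-e^{-cR^4}$, some $v\in\mathcal M$ satisfies*

$$\|v_{n,R}-v\|_{L^1(T\mathbb D)}<\varepsilon\quad\text{and}\quad|\kappa_R(\varphi_i)-\mu_v(\varphi_i)|<\varepsilon\ \text{ for all }i. \tag{8}$$

*(b) For $v\in\mathcal M$, neither $v$ nor $\mu_v$ is rotation invariant. Under the conditional law, $\kappa_R$ does not converge in probability to any deterministic distribution.*

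*(c) For $v\in\mathcal M$, the measure $\mu_v$ vanishes on the nonempty open set $\{v>0\}\setminus\overline{\mathbb D}$.*

*Proof.* (a) Let $O$ be the set of profiles $v'$ such that (8), with $(v',\mu_{v'})$ in place of $(v_{n,R},\kappa_R)$, holds for some $v\in\mathcal M$. It is an open neighborhood of $\mathcal M$. By compactness, the infimum of $I$ on $\mathcal A(\mathbb D)\setminus O$ exceeds $c_*$. Consider a sequence with nondegenerate zeros that has a hole and violates (8) for every $v\in\mathcal M$. By Propositions 4.2 and 5.1, any profile of it lies in $\mathcal A(\mathbb D)\setminus O$. Apply Proposition 4.1(b), and divide by the hole probability.

(b) If $\mu_v$ were rotation invariant, the difference between $v$ and any of its rotations would be harmonic and integrable on $\mathbb C$, hence zero. So $v$ would be radial. Then $v=v(0)+Q$ in $\mathbb D$, which is not admissible. A deterministic limit of $\kappa_R$ would be rotation invariant, because the conditional law is. By (a) and the compactness of $\mathcal M$, it would equal some $\mu_v$, which is impossible.

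(c) The set is open because $u=Q-v$ is upper semicontinuous. The mean of $v$ on the circle of radius $r$ is continuous in $r>0$, and equals $v(0)+r^2/2$ for $r<1$. So the set is nonempty. Around any of its points, choose a closed disk $B$ disjoint from $\overline{\mathbb D}$ with $\max_Bu<\min_BQ$. Replace $u$ in $B$ by its Poisson integral. The new profile $v'$ is admissible and has $\Delta v'=2$ inside $B$. Integration by parts gives

$$I(v)-I(v')=\frac1{2\pi}\int_B|\nabla(v-v')|^2 .$$

By minimality $v=v'$, so $\mu_v$ vanishes inside $B$. ∎

## 6. Holes of the charged zeros

Let $N^+(R)$ and $N^-(R)$ be the numbers of positive and negative zeros of $f_n$ in $R\mathbb D$, and let $N(R)$ be their sum.

### 6.1. Positive zeros

**Theorem 6.1.** *For every $n\ge1$ and every fixed $k\ge n$,*

$$\lim_{R\to\infty}R^{-4}\log\mathbb P(N^+(R)=0)=\lim_{R\to\infty}R^{-4}\log\mathbb P(N(R)\le k)=-\frac{e^2}4 .$$

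*Proof.* The upper bounds follow from Propositions 4.1(b) and 5.1(a) and Theorem 5.2.

Let $c>e^2/4$. Apply Proposition 5.2(b) to $v_\circ$, and then Proposition 4.1(c) on a neighborhood of $\overline{\mathbb D}$. It suffices to show that $N^+(R)=0$ and $N^-(R)=n$ on $E_R$ for large $R$.

On $E_R$, the functions $\psi_R=\hbar G'/G$ converge to $\varepsilon z$ on $\overline{\mathbb D}$ with all derivatives. So $\overline{\psi_R}$ is a contraction of $\overline{\mathbb D}$. Its fixed point $z_R$ tends to $0$, and $|\psi_R(z)-\bar z|\ge\frac{1-\varepsilon}2|z-z_R|$. Write $z=z_R+w/R$ and $W(w)=R(\psi_R(z)-\bar z)$. Then

$$\sqrt{n!}\,\frac{f_n(Rz)}{f_0(Rz)}=(\partial_w+W)^n1 . \tag{9}$$

For $z\in\mathbb D$ the derivatives $\partial_w^jW$, $1\le j\le n$, are bounded, so (9) equals $W^n+O(1+|W|^{n-1})$. Since $|W|\ge\frac{1-\varepsilon}2|w|$, its zeros lie in a fixed disk $|w|\le C$.

On compact sets, $W\to\varepsilon w-\bar w$ with all derivatives. Hence (9) converges in $C^1$ to

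$$\varepsilon^{n/2}\,p_n\big((\varepsilon w-\bar w)/\sqrt\varepsilon\big).$$

The map $w\mapsto\varepsilon w-\bar w$ is an orientation-reversing linear isomorphism. The limit therefore has exactly $n$ zeros, all nondegenerate and negative. The same holds for (9) when $R$ is large. ∎

### 6.2. Negative zeros

**Theorem 6.2.** *For every $n\ge1$ there are $c,C>0$ such that, for large $R$,*

$$e^{-CR^2\log R}\le\mathbb P(N^-(R)=0)\le e^{-cR^2}.$$

*Proof.* For the lower bound we make the noise imitate a comb of slowly growing tones. This is done in Appendix 9.4, with an event of degree $\lceil100R^2\rceil$.

For the upper bound, let $\Lambda=(4\mathbb Z+4i\mathbb Z)\cap B(0,R-1)$ and

$$Y=\sum_{\lambda\in\Lambda}\Big(|X_0(\lambda)|-\max_{|z-\lambda|=1}S_n(z)^{1/2}\Big)^+ .$$

If $Y>0$, then $S_n$ has a local maximum in $R\mathbb D$, so $N^-(R)>0$ almost surely by Proposition 3.1.

All terms of $Y$ have the same mean. The term $\lambda=0$ is positive when $f_0$ is close to the constant $1$, since for $f_0=1$ we have $S_n=e^{-1}\sum_{k<n}1/k!<1$ on $\partial\mathbb D$. This has positive probability, so $\mathbb EY\ge cR^2$.

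Add an entire function $h$ to $f_0$. By (4), each term changes by at most $C\|e^{-Q}h\|_{L^2(B(\lambda,2))}$. These disks are disjoint, so $Y$ changes by at most $CR\|e^{-Q}h\|_{L^2}$. Thus $Y$ is $CR$-Lipschitz for the $\ell^2$ norm on the coefficients $(\xi_k)$. For an $L$-Lipschitz function, Gaussian concentration [7, Section 4.5] gives $\mathbb P(Y\le\mathbb EY-s)\le e^{-cs^2/L^2}$. Hence $\mathbb P(Y=0)\le e^{-cR^2}$. ∎

For $n=1$, Theorems 6.1 and 6.2 concern disks in which the Gaussian spectrogram has no saddle point and no local maximum, respectively.

## 7. The largest empty disks

Let $r(A)$ be the largest radius of an open disk, centered in a given square of area $A$, that contains no zero of $f_n$. Define $r^+(A)$ and $r^-(A)$ in the same way for the positive and the negative zeros. These radii bound the circumradii of the corresponding Delaunay triangles with circumcenter in the square.

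**Corollary 7.1.** *Fix $n\ge1$. As $A\to\infty$, in probability,*

$$\frac{r(A)^4}{\log A}\to\frac1{c_*},\qquad\frac{r^+(A)^4}{\log A}\to\frac4{e^2}.$$

*Moreover, $c\log A/\log\log A\le r^-(A)^2\le C\log A$ with probability tending to one.*

*Proof.* An empty disk of radius $R+1$ contains an empty disk of radius $R$ centered on the unit grid. A union bound over $O(A)$ grid points gives the three upper bounds.

Each of our lower bounds for a hole probability comes from an event $E_R$ of degree $M\asymp R^2$. For the radii in question, $c\sqrt{\log A}\le M\le C\log A$. Fix a small $\eta>0$ and take a grid of spacing $A^\eta$ in the square. By (3), it suffices that the sequence $(X_k(w))_k$ satisfies the conditions of $E_R$ at some grid point $w$.

The conditions $|X_k(w)|\le2^k$, $k>M$, hold at all grid points except with probability $O(Ae^{-4^M})=o(1)$. For $k,l\le M$ and $d=|w-w'|\ge A^\eta$, Cauchy's estimate in (3) gives, for large $A$,

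$$\big|\mathbb E\,X_k(w)\overline{X_l(w')}\big|\le\sqrt{k!}\,(1+d)^le^{d-d^2/2}\le e^{-A^{2\eta}/4}.$$

The covariance matrix of all these variables is therefore the identity plus a matrix of Hilbert–Schmidt norm $o(1)$. By Pinsker's inequality, their law is within $o(1)$ in total variation of the law of independent standard Gaussians. There are at least $A^{1-2\eta}$ grid points. So one of them succeeds with probability tending to one as soon as $\mathbb P(E_R)\ge A^{-1+3\eta}$. Since $\eta$ is arbitrary, the lower bounds follow. ∎

## 8. Conclusion

All Hermite windows of positive order share one hole constant. It is strictly larger than the Gaussian one, because a hole can contain no peak of the multitaper spectrogram. The same obstruction destroys the rotational symmetry of a circular hole. The two charges behave very differently: in an observation square of area $A$, pure noise leaves gaps of radius of order $(\log A)^{1/4}$ among the positive zeros, and $(\log A)^{1/2+o(1)}$ among the negative ones. Triangulations of the two families therefore need thresholds of different orders.

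Three questions remain open. We have no closed form for $c_*$, and do not know whether the minimizer is unique up to isometries. For $n\ge2$, the exact rate of $\mathbb P(N(R)\le k)$ with $1\le k<n$ is not determined. Finally, a logarithmic gap remains in Theorem 6.2.

## 9. Appendix

Throughout, $\vartheta$ is a smooth, radial, compactly supported function with $0\le\vartheta\le1$ and $\vartheta=1$ on $\mathbb D$. We put $\ell_\alpha(z)=\frac\alpha2\log(e|z|^2/\alpha)$. This function satisfies $\ell_\alpha\le Q$ and is tangent to $Q$ along $|z|^2=\alpha$.

### 9.1. Proof of Proposition 4.1

**Part (a).** A bound on $I(v_j)$ bounds $\int v_j$. By (S1), a subsequence converges to a profile. The cost is lower semicontinuous, by Fatou's lemma and the weak lower semicontinuity of the $L^2$ norm.

**An energy computation.** Let $\chi\in\mathcal V_c$ be supported in $B=B(0,\sqrt\alpha)$, and let $\mu$ be the restriction of $\mu_\chi$ to $B$. It has mass $\alpha$ and bounded density. Put

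$$\beta=\frac\alpha2\log\frac\alpha e,\qquad\gamma=\frac{\alpha^2}2\log\alpha-\frac{3\alpha^2}4,\qquad M=\lfloor\alpha R^2\rfloor .$$

Let $Q_\alpha$ equal $Q$ in $B$ and $\ell_\alpha$ outside. The logarithmic potential of $\mu$ is

$$U^\mu(z)=\int\log|z-w|\,d\mu(w)=Q_\alpha(z)-\chi(z)+\beta .$$

Integration by parts gives

$$\int Q\,d\mu=\frac{\alpha^2}4-\frac1\pi\int\chi,\qquad\Sigma:=\int U^\mu d\mu=\gamma+\frac{\alpha^2}2-I(\chi). \tag{10}$$

By Stirling's formula,

$$R^{-4}\log\prod_{k<M}k!\,R^{-2k}\to\gamma. \tag{11}$$

**Part (b).** Outside an event of probability $2e^{-R^6}$, we have $|\xi_k|\le R^3\sqrt{k+1}$ for all $k$. By Cauchy–Schwarz this implies $|X_0(z)|\le CR^3(1+|z|)^3$. We may assume that this bound holds on $\mathcal E_R$.

Then $u_R$ belongs to the set $\mathcal U$ of subharmonic functions bounded above by $Q+C(1+|z|)$, in which we include the constant $-\infty$. By (S1), $\mathcal U$ is compact for the metric $\int|e^u-e^{u'}|e^{-|z|^2}$. The limits of sequences $u_R$ with $f_0\in\mathcal E_R$ form a compact subset. Each such limit is either $-\infty$ or of the form $Q-v$ with $v\in\mathcal C$.

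By a finite covering, it suffices to prove the following. For each such limit $u$ and each $c<I(Q-u)$, some neighborhood $O$ of $u$ satisfies $\mathbb P(u_R\in O)\le e^{-cR^4}$ for large $R$. For $u\equiv-\infty$, the number $c$ is arbitrary.

Take $\chi,\alpha,\mu$ as above, and a continuous function $\varphi>u$ on $\overline B$. By (S2), $O=\{u':u'<\varphi\text{ on }\overline B\}$ is a neighborhood of $u$. For distinct $z_1,\dots,z_M\in B$, the covariance matrix of $(f_0(Rz_i))_i$ dominates the one obtained from the first $M$ terms of the series. Its determinant is therefore at least

$$\prod_{i\ne j}|z_i-z_j|\prod_{k<M}\frac{R^{2k}}{k!}.$$

Bounding the Gaussian density by its maximum, we get

$$\log\mathbb P(u_R\in O)\le2R^2\sum_i\varphi(z_i)-\sum_{i\ne j}\log|z_i-z_j|+\log\prod_{k<M}k!\,R^{-2k}.$$

Average this over independent points $z_i$ with law $\mu/\alpha$. By (10) and (11),

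$$\limsup R^{-4}\log\mathbb P(u_R\in O)\le2\int\varphi\,d\mu-\Sigma+\gamma=2\int(\varphi-Q)\,d\mu+\frac1{2\pi}\int|\nabla\chi|^2 .$$

For $u\equiv-\infty$ we conclude by taking a very negative constant $\varphi$. Otherwise we let $\varphi\downarrow u$, and take $\alpha$ large. We can then reach every $c$ below

$$\frac2\pi\int v-\frac1\pi\int v\,\Delta\chi-\frac1{2\pi}\int|\nabla\chi|^2. \tag{12}$$

This is infinite if $v\notin L^1$. If $v\in L^1$, let $v_s=e^{s\Delta}v$ be its smoothing by the heat kernel. Then $\Delta v_s\le2$, and $v_s$ is bounded and integrable with all its derivatives. For $\eta\in(0,1)$ and large $T$, the function $\chi=(1-\eta)\vartheta(\cdot/T)v_s$ therefore belongs to $\mathcal V_c$. Let $T\to\infty$ and then $\eta\to0$. Since

$$-\int v\,\Delta v_s=\int|\nabla v_{s/2}|^2\ge\int|\nabla v_s|^2,$$

the supremum of (12) over $\chi$ is at least $I(v_s)$. Letting $s\to0$ and using lower semicontinuity, it is at least $I(v)$.

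**Part (c).** Let $K\subset T\mathbb D$. Choose $\alpha$ so that $\operatorname{supp}\chi\subset B$, $\alpha>\max\chi$ and $\alpha\ge4e^3T^2$. If $|\xi_k|\le2^k$ for $k>M$, then for $z\in K$,

$$\Big|\sum_{k>M}\xi_k\frac{(Rz)^k}{\sqrt{k!}}\Big|\le\sum_{k>M}\big(2T\sqrt{e/\alpha}\big)^k\le2e^{-\alpha R^2}. \tag{13}$$

Let $a_1,\dots,a_M$ be independent with law $\mu/\alpha$, and put $\nu=R^{-2}\sum\delta_{a_i}$. By the law of large numbers, in probability, $\nu\to\mu$ weakly and $R^{-4}\sum_{i\ne j}\log|a_i-a_j|\to\Sigma$. Hence there are compact sets $Z_R\subset(\operatorname{supp}\mu)^M$, of probability at least $1/2$, on which both convergences are uniform. Since $\mu$ has bounded density, $Z_R$ has volume at least $e^{-CR^2}$.

By (S2), there are $\delta_R\downarrow0$ such that $U^\nu\le U^\mu+\delta_R$ on $\overline B$ for all configurations in $Z_R$. The mass of $\nu$ is at most $\alpha$, so the maximum principle extends this inequality to $\mathbb C$.

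Put $b_R=R^{-1}e^{-R^2(\beta+\delta_R)}$. Let $E_R$ be the event of degree $M$ on which

$$\Pi(z):=\sum_{k\le M}\xi_k\frac{(Rz)^k}{\sqrt{k!}}=b\prod_{i=1}^M(z-a_i),\qquad(a_i)\in Z_R,\quad\tfrac12b_R\le|b|\le b_R .$$

Since $K$ is disjoint from $\operatorname{supp}\mu$, we have $\hbar\log|\Pi|\to U^\mu-\beta=Q-\chi$ uniformly on $K$. By (13) and $\alpha>\max\chi$, it follows that $v_{0,R}\to\chi$ uniformly on $K$.

It remains to estimate $\mathbb P(E_R)$. On this event $|\Pi|\le R^{-1}e^{R^2Q_\alpha}$, so

$$\sum_{k\le M}|\xi_k|^2=\frac{R^2}\pi\int|\Pi|^2e^{-2R^2Q}\le\frac1\pi\int e^{-2R^2(Q-Q_\alpha)}\le C .$$

The density of $(\xi_0,\dots,\xi_M)$ is thus at least $e^{-CR^2}$ on $E_R$. The map $(b,a_1,\dots,a_M)\mapsto(\xi_0,\dots,\xi_M)$ is at most $M!$-to-one, and its real Jacobian is

$$|b|^{2M}\prod_{i\ne j}|a_i-a_j|\prod_{k\le M}k!\,R^{-2k}.$$

By (10) and (11), $\liminf R^{-4}\log\mathbb P(E_R)\ge-2\alpha\beta+\Sigma+\gamma=-I(\chi)$. ∎

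### 9.2. Proof of Proposition 4.2

The functions $\hat u_R$ are locally uniformly bounded above, and $\limsup\hat u_R\le u$ pointwise by (S2). Since $\hat u_R\ge u_R$, Fatou's lemma shows that $\hat u_R\to u$ in $L^1_{\rm loc}$.

**Part (a).** For bounded $z,a,t$, (5) gives

$$u_R-\hbar\log^-|H_{a,t}/G|\le\hbar\log|H_{a,t}|\le\hat u_R+C\hbar .$$

By (H2), $(-1)^nH_{a,t}(z)/G(z)$ is a monic polynomial of degree $n$ in $t$ whenever $G(z)\ne0$. For every $\zeta\in\mathbb C$ we have $\int_{\mathbb R}\log^-|t-\zeta|\,dt\le2$. So $\int_0^T\log^-|H_{a,t}(z)/G(z)|\,dt\le2n$, and (a) follows.

**Part (b).** Let $\Omega=\{t_1<|z-a|^2<t_2\}$ with $t_1>0$. Since $\hbar\log|P|\le\hat u_R+C\hbar$, it suffices to prove that

$$\liminf\int_\Omega\hbar\log|P|\ge\int_\Omega u$$

for every such annulus. By (H1), the mean of $\hbar\log|P|$ on the circle $|z-a|^2=t$ equals that of $\hbar\log|H_{a,t}|$ up to $O(\hbar)$. By subharmonicity, the latter is at least the mean of $\hbar\log|H_{a,t}|$ over the annulus $(1-\eta)t<|z-a|^2<t$. By (a), this last mean converges in $L^1(t_1,t_2)$ to the corresponding mean of $u$. Integrate in $t$ and let $\eta\to0$.

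**Part (c).** Write $B_{a,t}=B(a,\sqrt t)$. By (H1), for almost every $t$, the quantity $\kappa_R(B_{a,t})+n\hbar$ is the mass of $B_{a,t}$ for the positive measure $\frac\hbar{2\pi}\Delta\log|H_{a,t}|$. Bound the indicator of $B_{a,t}$ above and below by mollified indicators that differ from it only within distance $\eta$ of the circle. This gives

$$|\kappa_R(B_{a,t})-\mu_v(B_{a,t})|\le n\hbar+C_\eta\big\|\hbar\log|H_{a,t}|-u\big\|_{L^1(K)}+\mu_v\big\{z:\big||z-a|-\sqrt t\big|\le\eta\big\},$$

where $K$ is a large disk. The integral of the last term over $t\in(0,T)$ is $O(\eta)$. By (a), locally uniformly in $a$,

$$\int_0^T|\kappa_R(B_{a,t})-\mu_v(B_{a,t})|\,dt\to0 . \tag{14}$$

We now write a test function $\varphi$ as a superposition of such disks. The function $|z|^4\log|z|/(128\pi)$ is a fundamental solution of $\Delta^3$. Let $\phi_1$ be its product with $\vartheta$, and let $\phi_2=\delta_0-\Delta^3\phi_1$. Then

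$$\varphi=\phi_1*\Delta^3\varphi+\phi_2*\varphi .$$

Each $\phi_i$ has the form $\Phi_i(|z|^2)$, with $\Phi_i$ of class $C^1$ and compactly supported on $[0,\infty)$. Thus $\phi_i=-\int_0^\infty\Phi_i'(t)\mathbf 1_{B_{0,t}}\,dt$. Consequently $\varphi=\iint\mathbf 1_{B_{a,t}}\,\sigma(a,t)\,dt\,da$ with $\sigma$ bounded and compactly supported, and (14) gives $\kappa_R(\varphi)\to\mu_v(\varphi)$. ∎

### 9.3. Proof of Proposition 5.2

**Step 1: smoothing.** Replace $v$ by $s^2v(z/s)$, with $s>1$ so close to $1$ that its cost $s^4I(v)$ is still below $c$. Then convolve with a nonnegative radial mollifier of small support. This does not increase the cost. Since $\nabla v$ is harmonic in $sD$, it does not change the gradient in $s'D$, for some $s'>1$. We may therefore assume that $v$ is smooth, that $v$ and $\nabla v$ are bounded, and that the hypotheses hold in $s'D\supset\overline D$.

**Step 2: a perturbation with prescribed gradient.** We claim that for every holomorphic polynomial $\psi_0$ there is $\omega\in\mathcal V_c$ with $\nabla\omega=z-\overline{\psi_0}$ on $2\mathbb D$.

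Let $q$ be a real harmonic polynomial with $2\partial q=\psi_0$. Choose $\alpha>16e$ so large that $\ell_\alpha(4)-\ell_\alpha(3)=\alpha\log(4/3)$ exceeds the oscillation of $q$ on $4\overline{\mathbb D}$. After adding a constant to $q$, we have $\ell_\alpha(3)<q<\ell_\alpha(4)<0$ on that disk. Define

$$u'=\max(q,\ell_\alpha)\ \text{ for }|z|\le4,\qquad u'=\ell_\alpha\ \text{ for }4\le|z|\le\sqrt\alpha,\qquad u'=Q\ \text{ for }|z|\ge\sqrt\alpha .$$

This function is subharmonic, is at most $Q$, and equals $q$ on $3\mathbb D$. We take for $\omega$ a radial mollification of $Q-u'$.

**Step 3: gluing.** Put

$$\chi=(1-\varepsilon)\vartheta(\cdot/T)v+\varepsilon\omega .$$

Fix a small $\varepsilon>0$, and let $T$ be large. In $T\mathbb D$ we have $\Delta\chi\le2$, with equality near $\overline D$. Outside $T\mathbb D$ we have $\Delta\chi\le2(1-\varepsilon)+O(1/T)\le2$. So $\chi\in\mathcal V_c$. By convexity of $I$, we have $I(\chi)\le(1-\varepsilon)I(v)+\varepsilon I(\omega)+o(1)<c$. This proves the first assertion. The choice $\psi_0(z)=z$ proves (b).

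**Step 4: removing the critical points.** Assume that $v$ has no essential critical point, and let $K$ be its critical set in $\overline D$. We define a continuous unit vector field $\mathbf e$ on $K$. At an isolated critical point of $v$, choose the coordinates (6) so that $g'\ge0$, and let $\mathbf e$ be the direction of $\partial/\partial x_1$. The non-isolated critical points form a one-dimensional submanifold of $s'D$. We orient it and let $\mathbf e$ be its unit tangent. Near each of these points, choose (6) so that $\partial/\partial x_1$ points along $\mathbf e$.

By Lemma 5.1, $K$ has empty interior and connected complement. By Lavrentiev's theorem, a special case of [16, Theorem 20.5], every continuous function on such a set is a uniform limit of holomorphic polynomials. Choose $\psi_0$ with $|z-\overline{\psi_0}-\mathbf e|<1$ on $K$.

The derivative of $\omega$ in the direction $\mathbf e$ is then positive on $K$. So each point of $K$ has a neighborhood, independent of $\varepsilon$, on which

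$$\frac{\partial\chi}{\partial x_1}=(1-\varepsilon)g'(x_1)+\varepsilon\frac{\partial\omega}{\partial x_1}>0 .$$

On the rest of $\overline D$, $|\nabla v|$ is bounded below. Hence $\nabla\chi\ne0$ on $\overline D$ for small $\varepsilon$, which proves (a). ∎

### 9.4. Proof of the lower bound in Theorem 6.2

Let $L^2=4n\log R$, and consider the entire function

$$F=\sum_{j\in\mathbb Z}F_j,\qquad F_j(z)=\exp\big(z^2/2+z/R-2iLjz-L^2j^2\big).$$

Write $z=x+iy$, $t_j=e^{-Q}F_j$ and $w_j=1/R+2i(y-Lj)$. Then

$$|t_j|=e^{x/R-(y-Lj)^2},\qquad(\partial-\bar z)^kF_j=p_k(w_j)F_j .$$

**Step 1: functions close to $F$ have no negative zero.** Suppose that

$$e^{-Q}|f_0-F|\le e^{-L^2}=R^{-4n}\quad\text{on }B(0,R+1). \tag{15}$$

By (4), for $|z|\le R$ and $k\le n+1$,

$$\sqrt{k!}\,X_k=\sum_jp_k(w_j)t_j+O(e^{-L^2}). \tag{16}$$

First assume that $s=|y-Lj|\le L/4$ for some $j$. Since the zeros of $p_n$ are imaginary, $|p_n(w_j)t_j|\ge R^{-n}e^{-1-s^2}$. The remaining terms of (16) with $k=n$ add up to $O(L^ne^{-(L-s)^2})=O(L^nR^{-2n}e^{-s^2})$. So $f_n(z)\ne0$ for large $R$.

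Otherwise $a=y/L-j\in[1/4,3/4]$ for some $j$. Put $m=|t_j|+|t_{j+1}|$, so that $m\ge e^{-1-L^2/4}$. Then (16) becomes, uniformly,

$$\sqrt{k!}\,X_k=(2iL)^k\big(a^kt_j+(a-1)^kt_{j+1}+o(m)\big).$$

If $f_n(z)=0$, then $(a-1)^nt_{j+1}=-a^nt_j+o(m)$. Hence $|t_j|\ge cm$, and the bracket for $k=n+1$ equals $a^nt_j+o(m)$. It follows that $|X_{n+1}|\ge cL^{n+1}m$, whereas $|X_{n-1}|\le CL^{n-1}m$. By (2), the zero is positive for large $R$.

**Step 2: the probability of (15).** Write $F=\sum d_kz^k/\sqrt{k!}$. Since $e^{-Q}|F|\le3e^{|z|/R}$, with $\sigma=1+R^{-2}$ we have

$$\sum_k|d_k|^2\sigma^{-k}=\frac\sigma\pi\int|F|^2e^{-\sigma|z|^2}\le CR^2 .$$

Let $M=\lceil100R^2\rceil$. Then $\sum_{k\le M}|d_k|^2\le CR^2$, and for large $R$ we have $|d_k|\le2^k$ for all $k>M$. Consider the event of degree $M$ on which $|\xi_k-d_k|\le R^{-4n-2}$ for $k\le M$.

On this event, the terms $k\le M$ of $f_0-F$ contribute at most $R^{-4n-2}\sqrt{M+1}\,e^Q$, by Cauchy–Schwarz. On $B(0,R+1)$, the other terms contribute at most

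$$2\sum_{k>M}\big(2\sqrt e\,(R+1)/\sqrt k\big)^k\le2^{1-M}.$$

So (15) holds for large $R$. The event has probability at least

$$\frac12\prod_{k\le M}R^{-8n-4}e^{-2|d_k|^2-2}\ge e^{-CR^2\log R}.\qquad∎$$
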